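# Transformation-Retransformation Rank Estimates That Keep the Hodges–Lehmann and Chernoff–Savage Bounds in Every Direction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Componentwise rank estimates of the slopes of a multivariate linear model are considered. It is shown that every error density with finite covariance admits a linear transformation after which the coordinates are uncorrelated and so are their rank scores. Estimating this transformation gives a fully affine equivariant transformation-retransformation estimate. Suppose the errors have finite Fisher information and a moment of order above two, and the design satisfies a leverage condition. Then the asymptotic covariance matrix of the estimate is at most 125/108 times that of least squares for Wilcoxon scores, and at most that of least squares for normal scores. These matrix inequalities hold in every fixed dimension $d$, with no symmetry or independence assumption on the error components. The limit law is a mixture of normal laws, each obeying the bound, and an averaged version of the estimate is asymptotically normal. A robust Wilcoxon version keeps the bound without the moment condition. In contrast, standardizing by Tyler's matrix or by the covariance matrix alone can give an efficiency of order $1/d$.

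**Keywords:** Affine equivariance; Asymptotic distributions; Efficiency; Normal scores; R-estimators; Rattray's theorem; Wilcoxon.

## 1 Introduction

Consider the multivariate linear model

$$y_i=\beta_0+B'x_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $y_i\in\mathbb R^d$, $d\ge2$, the regressors $x_i\in\mathbb R^p$ are constants, and the errors are independent and identically distributed. Their covariance matrix, when it exists, is $\Sigma$. The object of inference is the $p\times d$ matrix of slopes $B$.

For one response, the case for rank methods rests on two inequalities. The efficiency of the Wilcoxon estimate relative to least squares (LS) is never below $108/125=0.864$ (Hodges and Lehmann, 1956). That of the normal scores estimate is never below 1 (Chernoff and Savage, 1958).

For several responses, the simplest procedure is to fit each component by ranks (Davis and McKean, 1993). It is not affine equivariant, and Bickel (1964) showed that the efficiency of componentwise estimates can be arbitrarily small even for normal errors. Chakraborty and Chaudhuri (1997) proposed to transform the responses, fit the components, and transform back. The paper that is the starting point here, cited as [TR], uses Tyler's (1987) scatter matrix for the transformation. Its TRR estimate keeps a high efficiency in simulations with highly correlated elliptical errors, but it is not rotation equivariant and no efficiency bound is given for it.

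Bounds are known for other notions of rank. Hallin and Paindaveine (2002) obtained them for elliptical errors. Deb, Bhattacharya and Sen (2021) obtained them for optimal transport ranks under elliptical and independent component models. Ding, Jiang, Li and Xue (2026) bound the efficiency of an optimal transport regression estimate uniformly over distributions, by a constant that is about 0.84 at worst and tends to one with $d$. Adaptive estimates (Bickel, 1982) also improve on LS, at the price of estimating the score function of the error density.

This paper shows that ordinary componentwise ranks, with fixed scores and one well chosen transformation, keep both univariate constants for all linear combinations of the slopes at once. Standardizing the errors determines the transformation only up to a rotation, which has $d(d-1)/2$ parameters. There are also $d(d-1)/2$ correlations between the rank scores of the coordinates. A topological theorem of Rattray (1954) implies that some rotation makes all of them vanish. In these coordinates the covariance matrices of the rank estimate and of LS are both diagonal, so the univariate inequalities combine into a matrix inequality. Choosing the rotation from the data also supplies the equivariance missing in [TR].

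Two earlier constructions are related. Baringhaus and Grübel (2022) use the corresponding theorem for signs, due to Makeev, to define an orthogonally equivariant median. Nordhausen, Oja and Tyler (2006) obtain invariant marginal rank tests by diagonalizing two scatter matrices. The score correlation matrix is not a scatter matrix, which is why topology replaces linear algebra here.

Section 2 defines the estimate. Section 3 shows that the rotation cannot be omitted. Section 4 contains the theory, the main results being Theorems 4.1, 4.4 and 4.5. The longer proofs are in the Appendix.

## 2 The Balanced Transformation-Retransformation Estimator

Let $X_c$ be the centered design matrix, assumed to have rank $p$, and put

$$Q=X_c'X_c,\qquad c_i=Q^{-1/2}(x_i-\bar x),\qquad h=\max_i|c_i|^2 .$$

Thus $\sum c_i=0$, $\sum c_ic_i'=I_p$, and $1/n\le h\le1$. The score function $\varphi$ is nondecreasing on $(0,1)$, with $\varphi(1-t)=-\varphi(t)$ and $\int\varphi^2=1$. The Wilcoxon scores are $\sqrt{12}(t-\frac12)$ and the normal scores are $\Phi^{-1}(t)$. The rows of a $d\times d$ matrix $A$ are written $u_1',\dots,u_d'$. For matrices, $\|\cdot\|$ is the spectral norm and $\le$ is the positive semidefinite order.

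The balanced transformation-retransformation (BTR) estimate is computed as follows.

1. **Transformation Step.** From an initial fit, obtain the matrix $\hat A$ of Section 2.2 and form $\hat Ay_i$.
2. **R-Estimation Step.** Obtain the R estimate of the slopes for each component of $\hat Ay_i$.
3. **Retransformation Step.** Multiply the resulting $p\times d$ matrix on the right by $(\hat A')^{-1}$.

### 2.1 R-Estimation Step

For $u\ne0$, let $\hat\beta(u)$ minimize Jaeckel's (1972) dispersion

$$\sum_i\varphi\Big(\frac{R_i}{n+1}\Big)(u'y_i-x_i'b),\qquad b\in\mathbb R^p,$$

where $R_i$ is the rank of $u'y_i-x_i'b$. Ties in ranks are broken by the case number. The minimizers form a compact convex set, and we take its centroid. For a nonsingular $A$, steps 2 and 3 give

$$\hat B(A)=\big(\hat\beta(u_1),\dots,\hat\beta(u_d)\big)(A')^{-1}. \tag{2.1}$$

Let $F_u$ and $f_u$ be the distribution function and density of $u'\varepsilon$, and define

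$$\xi(u)=\varphi(F_u(u'\varepsilon)),\qquad S(u,v)=E\,\xi(u)\xi(v),\qquad \frac1{\tau(u)}=\int\varphi'(F_u)f_u^2 .$$

Let $S_A=(S(u_j,u_k))$, which has unit diagonal, and $T_A=\operatorname{diag}(\tau(u_j))$. For fixed $A$, the asymptotic covariance of $\operatorname{vec}Q^{1/2}(\hat B(A)-B)$ is $\Omega(A)\otimes I_p$, where

$$\Omega(A)=A^{-1}T_AS_AT_A(A^{-1})'; \tag{2.2}$$

see Davis and McKean (1993), or Theorem 4.3 below. For LS it is $\Sigma\otimes I_p$.

**Definition 2.1.** Let $V$ be positive definite. A matrix $A$ is *balanced* for $V$ if $AVA'=I$ and $S_A=I$. The set of such matrices is $\mathcal A(V)$.

### 2.2 Transformation Step

A *start* consists of a slope estimate $\tilde B$ and a positive definite scatter estimate $\hat V$. The *LS start* uses the LS slopes and the covariance matrix of the LS residuals. Put $\tilde\varepsilon_i=y_i-\tilde B'x_i$, let $R_i(u)$ be the rank of $u'\tilde\varepsilon_i$, and define

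$$\hat S(u,v)=\frac1n\sum_i\varphi\Big(\frac{R_i(u)}{n+1}\Big)\varphi\Big(\frac{R_i(v)}{n+1}\Big),\qquad \hat\rho(A)=\max_{j\ne k}|\hat S(u_j,u_k)| .$$

With the tolerance $\delta_n=1/(2+\log(1/h))$, let $\mathcal W_n=\{A:\|A\hat VA'-I\|\le\delta_n\}$ and

$$\mathcal A_n=\text{closure of }\Big\{A\in\mathcal W_n:\ \hat\rho(A)\le\inf_{\mathcal W_n}\hat\rho+\delta_n\Big\}.$$

This is a nonempty compact set of nonsingular matrices.

Balanced matrices need not be unique, so an equivariant choice is required. In the spirit of Chakraborty and Chaudhuri (1997), let $\hat G$ have columns $\tilde\varepsilon_j-\tilde\varepsilon_{d+1}$, $j=1,\dots,d$, and let $\hat A$ maximize $\operatorname{tr}(A\hat G)$ over $\mathcal A_n$. Any remaining tie is settled by maximizing lexicographically the entries of $A(\tilde\varepsilon_i-\tilde\varepsilon_1)$, $i=2,\dots,n$.

The BTR estimate is $\hat B=\hat B(\hat A)$. Its average over all orderings of the cases is denoted by $\bar B$.

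### 2.3 A Robust Start

For Wilcoxon scores there is a start that does not use LS. Let $N=\binom n2$ and $r_i(u)=u'y_i-x_i'\hat\beta(u)$. Define a scale $\hat s(u)$ by

$$\frac1N\sum_{i<j}\chi\Big(\frac{r_i(u)-r_j(u)}{\hat s(u)}\Big)=\frac12,\qquad\chi(z)=\frac{z^2}{1+z^2}.$$

Let $\tilde B$ be the centroid of the minimizers of the convex function

$$C\mapsto\sup_{u\neq0}\,|X_c(\hat\beta(u)-Cu)|/\hat s(u). \tag{2.3}$$

This is a projection estimate in the manner of Maronna and Yohai (1993). Following Koul, Sievers and McKean (1987), estimate $\tau(u)$ by

$$\frac1{\hat\tau(u)}=\frac{\sqrt{12}}{2bn^2}\,\#\{(i,j):|r_i(u)-r_j(u)|\le b\},\qquad b=h^{1/3}\hat s(u).$$

With $z_{ij}=\tilde\varepsilon_i-\tilde\varepsilon_j$ and the Stahel–Donoho type outlyingness $\hat O(z)=\sup_u|u'z|/\hat s(u)$, put

$$\hat V_\lambda=\frac1{2N}\sum_{i<j}\frac{\lambda}{\lambda+\hat O(z_{ij})^2}\,z_{ij}z_{ij}' .$$

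Let $\hat\lambda$ be the smallest $\lambda\in[1,n]$ such that $u'\hat V_\lambda u\ge0.864\,\hat\tau(u)^2$ for all $u$, and let $\hat\lambda=n$ if there is none. The *robust start* is $\tilde B$ with $\hat V=\hat V_{\hat\lambda}$. Appendix A.4 shows that it is almost surely well defined when $N>2\binom{p+d}2$.

### 2.4 Equivariance Properties

**Lemma 2.1.** *For either start, $\hat B$ and $\bar B$ have the following properties.*

1. *If $y_i$ is replaced by $Dy_i+C'x_i+b$, with $D$ nonsingular, then $\hat B$ becomes $\hat BD'+C$.*
2. *If $x_i$ is replaced by $Wx_i+c$, with $W$ nonsingular, then $\hat B$ becomes $(W')^{-1}\hat B$.*

*Proof.* In case 1, $\hat\beta(u)$ becomes $\hat\beta(D'u)+Cu$, and $\hat s(u),\hat\tau(u)$ become $\hat s(D'u),\hat\tau(D'u)$. Hence, for either start, $\tilde B$ becomes $\tilde BD'+C$, differences of residuals are multiplied by $D$, and $\hat V$ becomes $D\hat VD'$. It follows that $\mathcal A_n$ becomes $\mathcal A_nD^{-1}$ and $\hat A$ becomes $\hat AD^{-1}$. Substitution in (2.1) gives the claim.

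In case 2, the differences of residuals, $h$ and $\hat A$ do not change, and $\hat\beta(u)$ becomes $(W')^{-1}\hat\beta(u)$. Averaging preserves both properties. ∎

## 3 Example

If the errors are elliptical with shape matrix $V$, every $A$ with $AVA'=I$ is balanced, because changing the sign of one coordinate of the centered vector $A\varepsilon$ preserves its law. The rotation is therefore invisible in elliptical simulations. For other errors it matters a great deal.

**Theorem 3.1.** *Let $\varphi$ satisfy A3 of Section 4. There is a constant $C_\varphi$ with the following property. For every $d=3k\ge6$, there is a smooth, compactly supported, centrally symmetric error density whose covariance matrix and Tyler matrix are multiples of $I$, and for which*

$$\frac{\mathbf 1'\Sigma\mathbf 1}{\mathbf 1'\Omega(I)\mathbf 1}\le\frac{C_\varphi}d,\qquad \mathbf 1=(1,\dots,1)' .$$

*Proof.* Put $\alpha=\{(1-1/d)/2\}^{1/2}$, $a=2\alpha+d^{-1/2}$ and $b=\alpha-d^{-1/2}$. Then $1/5<b$ and $2b<a<2$. Let $v$ have $k$ entries equal to $a$ and $2k$ entries equal to $-b$, so that $|v|^2=(\mathbf 1'v)^2=d$. Let $\theta_0$ be $v/\sqrt d$, randomly permuted and multiplied by one random sign. Then $|\theta_0|=1$ and $E\theta_0\theta_0'=I/d$.

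Let $R$ be independent of $\theta_0$, with a fixed smooth density supported on $[1,2]$, and let $U=F_R(R)$. For $\varepsilon=\sqrt d\,R\theta_0$, the common distribution function of the coordinates equals $\frac12+\frac U3$ at $bR$ and $\frac56+\frac U6$ at $aR$. Hence

$$\mathbf 1'S_I\mathbf 1=k^2E\big[\varphi(\tfrac56+\tfrac U6)-2\varphi(\tfrac12+\tfrac U3)\big]^2=c\,d^2,$$

where $c$ depends only on $\varphi$. If $c=0$, letting $U\to0$ gives $\varphi(5/6)=0$, and then $\varphi\equiv0$. So $c>0$.

Now replace $\theta_0$ by a unit vector $\theta$ drawn from a smooth density that depends only on the angle to $\theta_0$ and is supported in a small cap. Still $E\theta\theta'=I/d$. So $\varepsilon=\sqrt d\,R\theta$ has Tyler matrix $I$ and $\Sigma=E(R^2)I\le4I$.

As the cap shrinks, the scores converge in $L^2$. For a small enough cap, therefore, $\mathbf 1'S_I\mathbf 1\ge cd^2/2$ and $1/5\le\sqrt d|\theta_j|\le2$. The common density of the coordinates then has a Lipschitz constant free of $d$. By the remark after A4 and the bound in Lemma A.1, their common $\tau$ is at least some $\tau_0>0$ free of $d$. Thus $\mathbf 1'\Omega(I)\mathbf 1\ge\tau_0^2cd^2/2$, while $\mathbf 1'\Sigma\mathbf 1\le4d$. ∎

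For these errors the limiting transformation in [TR] is $I$. The TRR estimate thus has efficiency $O(1/d)$ for the slopes of the sum of the responses, even with normal scores.

## 4 Theory

The dimensions $p$ and $d$ are fixed. We use the following assumptions.

- **A1.** The errors are iid with a density on $\mathbb R^d$.
- **A2.** There is a constant $K$ such that $|f_u(z)-f_u(z')|\le K|F_u(z)-F_u(z')|^{1/2}$ for all unit vectors $u$ and all $z,z'$.
- **A3.** The score function of Section 2 is continuously differentiable, and $\int_0^1\{t(1-t)\}^{1/3}\varphi'(t)\,dt<\infty$.
- **A4.** $h\alpha_n^6\to0$, where $\alpha_n=\varphi(n/(n+1))$.

A2 holds if the error density has finite Fisher information. In that case the informations of the $f_u$ are bounded, and the Cauchy–Schwarz inequality applies to $\int_z^{z'}|f_u'|$. The inequality in A2 also holds, with $K^2=2L$, for any density with Lipschitz constant $L$, because $|(f^2)'|\le2Lf$.

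Wilcoxon and normal scores satisfy A3. For Wilcoxon scores A4 is Huber's condition $h\to0$. For normal scores it is $h(\log n)^3\to0$.

### 4.1 Existence and Efficiency of Balanced Matrices

Let $e(\varphi)$ be the infimum of $\sigma^2/\tau^2$ over univariate densities with finite variance $\sigma^2$. We assume that it is positive. The two classical results are as follows.

- For Wilcoxon scores, $e(\varphi)=108/125$. It is attained only by the parabolic density $\frac34(1-z^2)_+$, up to location and scale (Hodges and Lehmann, 1956).
- For normal scores, $e(\varphi)=1$. It is attained only by normal densities (Chernoff and Savage, 1958; Gastwirth and Wolff, 1968).

We also use the following theorem, implicit in Rattray (1954) and stated in this form by Blagojević and Karasev (2012, Theorem 1).

**Rattray's theorem.** *Let $g$ be a continuous real function of two unit vectors in $\mathbb R^d$, with $g(v,w)=g(w,v)$ and $g(-v,w)=-g(v,w)$. Then there is an orthonormal basis $v_1,\dots,v_d$ with $g(v_j,v_k)=0$ for all $j\ne k$.*

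For $d=2$ this is the intermediate value theorem, since turning a basis through a right angle changes the sign of $g(v_1,v_2)$.

**Theorem 4.1.**

*(i) Under A1 and A3, $\mathcal A(V)$ is nonempty and compact for every positive definite $V$.*

*(ii) Assume also A2, let $\Sigma$ be finite, and let $A\in\mathcal A(\Sigma)$. Then the eigenvalues of $\Omega(A)^{-1}\Sigma$ are the univariate efficiencies $\operatorname{Var}(u_j'\varepsilon)/\tau(u_j)^2$. Consequently*

$$\Omega(A)\le\Sigma/e(\varphi). \tag{4.1}$$

*For normal scores, the rank of $\Sigma-\Omega(A)$ is the number of non-normal coordinates of $A\varepsilon$.*

*Proof.* (i) If $v\to u\ne0$, then $F_v\to F_u$ uniformly, so $\xi(v)\to\xi(u)$ almost surely. All these variables have second moment one, so they also converge in $L^2$. Hence $S$ is continuous.

Next, $F_{-u}(-u'\varepsilon)=1-F_u(u'\varepsilon)$, so $\xi(-u)=-\xi(u)$. Rattray's theorem therefore applies to $g(v,w)=S(V^{-1/2}v,V^{-1/2}w)$. The matrix with $u_j=V^{-1/2}v_j$ is balanced. Compactness follows from the continuity of $S$.

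(ii) We have $\Sigma=A^{-1}(A^{-1})'$ and $\Omega(A)=A^{-1}T_A^2(A^{-1})'$. Each $u_j'\varepsilon$ has variance one, so $\tau(u_j)^2\le1/e(\varphi)$. All the assertions follow. ∎

The constants in (4.1) are attained in every dimension, by independent parabolic or normal coordinates and a diagonal $A$. For Wilcoxon scores and $d\le3$, no other choice of $A$ can guarantee more than 0.864, because every projection of the uniform distribution on a ball in $\mathbb R^3$ is parabolic.

### 4.2 Consistency of $\hat A$

The start is required to satisfy

$$Q^{1/2}(\tilde B-B)=O_p(1),\qquad\hat V=V+o_p(\delta_n) \tag{4.2}$$

for some fixed positive definite $V$. Let $G$ have columns $\varepsilon_j-\varepsilon_{d+1}$, $j=1,\dots,d$.

**Theorem 4.2.** *Assume A1–A4 and (4.2). Almost surely, $\operatorname{tr}(AG)$ has a unique maximizer $A^*$ in $\mathcal A(V)$. Moreover, $\hat A\to A^*$ in probability.*

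The proof is in Appendix A.2. The distribution of $A^*$ is denoted by $\mu$.

### 4.3 Asymptotic Distribution of the BTR Estimator

Since $\hat A$ is random, we need a version of Jurečková's (1969) asymptotic linearity that is uniform in the direction. Let $\varphi_n$ be $\varphi$ truncated at $\pm\alpha_n$, and put $Z_n(u)=\sum_ic_i\varphi_n(F_u(u'\varepsilon_i))$.

**Theorem 4.3.** *Under A1–A4,*

$$\sup_{|u|=1}\big|Q^{1/2}(\hat\beta(u)-Bu)-\tau(u)Z_n(u)\big|\to0\quad\text{in probability}.$$

*In the uniform norm on the unit sphere, $Z_n$ converges weakly to a centered Gaussian process $Z$ with continuous paths and covariance $S(u,v)I_p$.*

**Theorem 4.4.** *Assume A1–A4.*

*(i) If the start satisfies (4.2), then*

$$\operatorname{vec}Q^{1/2}(\hat B-B)\xrightarrow{\mathcal D}\int N\big(0,\Omega(A)\otimes I_p\big)\,d\mu(A),$$

$$\operatorname{vec}Q^{1/2}(\bar B-B)\xrightarrow{\mathcal D}N\big(0,\bar\Omega\otimes I_p\big),\qquad\bar\Omega\le\int\Omega(A)\,d\mu(A).$$

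*(ii) If $E|\varepsilon|^{2+\gamma}<\infty$ for some $\gamma>0$, the LS start satisfies (4.2) with $V=\Sigma$. In that case $\bar\Omega$, and every $\Omega(A)$ in the mixture, is at most*

$$\tfrac{125}{108}\,\Sigma\ \text{ for Wilcoxon scores},\qquad\Sigma\ \text{ for normal scores},$$

*and at most $\Sigma/e(\varphi)$ in general. For normal scores the inequality is strict in every direction if no $u'\varepsilon$, $u\ne0$, is normal.*

Both theorems are proved in Appendix A.3. The mixture is a single normal law if the balanced matrix is unique up to the order and signs of its rows. With the LS start this is also true for elliptical errors. By Anderson's inequality, under (ii) the normal scores estimate is asymptotically at least as concentrated as LS on every symmetric convex set.

Studentizing removes the mixture. Fix a unit vector $w\in\mathbb R^p$ and let $\hat u_j'$ be the rows of $\hat A$. Let $R_{ij}^\pm$ be the rank of $\hat u_j'y_i-x_i'\hat\beta(\hat u_j)\pm c_i'w$ among the $n$ cases, and put

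$$\frac1{\hat\tau_j}=\frac12\sum_iw'c_i\Big[\varphi\Big(\frac{R^+_{ij}}{n+1}\Big)-\varphi\Big(\frac{R^-_{ij}}{n+1}\Big)\Big],\qquad\hat\Omega^{-1}=\hat A'\operatorname{diag}(\hat\tau_j^{-2})\hat A .$$

To test $MB=0$, where $M$ is $q\times p$ of rank $q$, let $H=M'(MQ^{-1}M')^{-1}M$ and $W_n=\operatorname{tr}(\hat\Omega^{-1}\hat B'H\hat B)$.

**Corollary 4.1.** *Under the conditions of Theorem 4.4(ii), $W_n\to\chi^2_{qd}$ in distribution when $MB=0$. Under alternatives $B_n$ with $B_n'HB_n\to\Gamma$, the limit is a mixture of noncentral $\chi^2_{qd}$ laws whose noncentralities are all at least $e(\varphi)\operatorname{tr}(\Sigma^{-1}\Gamma)$.*

The Lawley–Hotelling test has noncentrality $\operatorname{tr}(\Sigma^{-1}\Gamma)$. The normal scores test is therefore asymptotically at least as powerful against every such alternative.

### 4.4 Properties of the Robust Start

Say that the univariate Wilcoxon estimate *tolerates $k$ outliers* at the given design if it remains bounded whenever all but $k$ of the responses remain bounded.

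**Theorem 4.5.** *Use Wilcoxon scores and the robust start.*

*(i) Suppose that the error density has finite Fisher information and that $h\to0$. No moments are assumed. Then (4.2) and the limits in Theorem 4.4(i) hold. If $\Omega$ is $\bar\Omega$ or any matrix in the mixture, then*

$$u'\Omega u\le\tfrac{125}{108}\operatorname{Var}(u'\varepsilon)\quad\text{for all }u .$$

*(ii) Assume A1 and fix $n$. Suppose that the univariate estimate tolerates $k$ outliers and that*

$$\binom{n-k}2-\binom{p+d}2>\frac12\binom n2. \tag{4.3}$$

*Then, for almost every sample, $\hat B$ and $\bar B$ remain bounded when any $k$ response vectors are replaced arbitrarily.*

The proof is in Appendix A.4. For large $n$, (4.3) allows any fraction $k/n$ below $1-2^{-1/2}\approx0.29$. In the two-sample problem with equal sample sizes, the univariate estimate tolerates every $k<n/4$, and so, for large $n$, does $\hat B$. The bound in (ii) may depend on $n$.

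## 5 Conclusion

The loss of efficiency of componentwise rank estimates can be removed by a choice of coordinates. Standardization alone does not remove it, since an efficiency of order $1/d$ remains possible. A further rotation that decorrelates the scores always exists. Under the stated regularity conditions it yields a fully affine equivariant estimate that keeps the constants 0.864 and 1 for every linear combination of the slopes.

The efficiency results do not cover the intercept, and Theorem 4.5(ii) does not cover outliers in the regressors. The generalized rank estimates of [TR] have the same factor $\Omega(A)$ in their covariance, so Theorem 4.1 applies to that factor, but their theory with an estimated balanced matrix is not developed here. The existence proof is not constructive for $d>2$, and no claim is made about computing time or small-sample efficiency.

## Appendix

Throughout, $m=h^{1/2}=\max|c_i|$. Thus $m\ge n^{-1/2}$, and A4 says that $\alpha_nm^{1/3}\to0$. Every positive power of $h$, and hence of $1/n$, is $o(\delta_n)$. Write $U_i(u)=F_u(u'\varepsilon_i)$ and $t_*=\min(t,1-t)$. Directions are unit vectors unless they are rows of a matrix $A$, in which case the results apply by homogeneity.

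### A.1 Preliminary Lemmas

Let $q_u(t)=f_u(z)$, where $F_u(z)=t$. By A2 the choice of $z$ does not matter.

**Lemma A.1.** *Under A1–A3, $q_u(t)\le Kt_*^{1/2}$ and $1/\tau(u)=\int_0^1q_u\varphi'$. The function $\tau$ is finite, positive and continuous.*

*Proof.* For the bound, let $z'\to\pm\infty$ in A2 along points where $f_u\to0$. The formula is a change of variable. The integral is finite by A3, and positive because $q_u>0$ almost everywhere.

Since $f_u\le K$, A2 makes the $f_u$ uniformly Hölder continuous of order $1/2$. Hence $F_v\to F_u$ implies $f_v\to f_u$ pointwise as $v\to u$. If $F_u(z)=t$, then $|q_v(t)-f_v(z)|\le K|t-F_v(z)|^{1/2}\to0$. So $q_v\to q_u$, and dominated convergence applies. ∎

**Lemma A.2.** *Under A1 the following holds almost surely. For all $u\ne0$ and all $b$, the numbers $u'y_i-x_i'b$ contain at most $\binom{p+d}2$ tied pairs, and at most $p+d$ of them share any one value.*

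*Proof.* It is enough to show that the graph of tied pairs contains no forest with $p+d$ edges. Let $P$ be the $(p+d)\times n$ matrix that forms the differences along the edges of such a forest. It has full row rank. With $Y$ the $n\times d$ response matrix, the ties give $PYu=PX_cb$.

Choose a $d\times(p+d)$ matrix $P_1$ of rank $d$ with $P_1PX_c=0$. Then $P_1PYu=0$. But the $d\times d$ matrix $P_1PY$ has a density, so it is almost surely nonsingular. There are finitely many forests. ∎

**Lemma A.3.** *Let $\zeta_1,\dots,\zeta_n$ be independent random vectors. Let $\mathcal C$ be a measurably parametrized class of intersections of two halfspaces, with $P(\zeta_i\in C)\le\pi$ for all $i$ and $C$. If $\sum w_i^2\le1$ and $\max|w_i|\le m$, then*

$$E\sup_{C\in\mathcal C}\Big|\sum_iw_i\{1_C(\zeta_i)-P(\zeta_i\in C)\}\Big|\le K_1\min\{1,(\pi+m)^{1/3}\},$$

*where $K_1$ depends only on the dimension.*

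*Proof.* We use symmetrization, Dudley's entropy bound, and the uniform polynomial bound on covering numbers of Vapnik–Chervonenkis classes (van der Vaart and Wellner, 1996, Lemma 2.3.6, Corollary 2.2.8, Theorem 2.6.4). Put $\hat\sigma^2=\sup_C\sum w_i^21_C(\zeta_i)\le1$. These results bound the expectation by

$$K_2E\int_0^{\hat\sigma}\sqrt{1+\log(1/r)}\,dr\le K_3E\hat\sigma^{2/3}\le K_3 .$$

Applying the last bound to the weights $w_i^2/m$ gives $E\hat\sigma^2\le\pi+K_3m$. Jensen's inequality finishes the proof. ∎

**Lemma A.4.** *Assume A1 and A2. Let $\hat F$ be the empirical distribution function, and $R_i$ the ranks, of $r_i=u'\varepsilon_i-c_i'\Delta$. For every $M_0$, uniformly in $u$, in $|\Delta|\le M_0$ and in the way ties are broken,*

$$\sup_z|\hat F(z)-F_u(z)|=O_p(m),\qquad\max_i\Big|\frac{R_i}{n+1}-U_i(u)\Big|=O_p(m).$$

*Proof.* For $\Delta=0$, the first bound is Lemma A.3 with $w_i=n^{-1/2}$. It extends to $|\Delta|\le M_0$ because $|r_i-u'\varepsilon_i|\le M_0m$ and $f_u\le K$. The second bound follows from $\hat F(r_i-)\le R_i/n\le\hat F(r_i)$. ∎

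### A.2 Consistency of $\hat A$

**Proof of Theorem 4.2.** We first show that

$$\sup_{u,v}|\hat S(u,v)-S(u,v)|=O_p(m^{1/3}). \tag{A.1}$$

Up to a constant, $u'\tilde\varepsilon_i=u'\varepsilon_i-c_i'Q^{1/2}(\tilde B-B)u$. So Lemma A.4 applies to $R_i(u)$.

Put $k_t(s)=1\{s>t\}$ for $t\ge\frac12$ and $k_t(s)=-1\{s\le t\}$ for $t<\frac12$. Then $\varphi(s)=\int k_t(s)\varphi'(t)\,dt$. Hence $\hat S(u,v)-S(u,v)=\iint D(s,t)\varphi'(s)\varphi'(t)\,ds\,dt$, where

$$D(s,t)=\frac1n\sum_ik_s\Big(\frac{R_i(u)}{n+1}\Big)k_t\Big(\frac{R_i(v)}{n+1}\Big)-E\,k_s(U_1(u))k_t(U_1(v)).$$

Replacing the normalized ranks by $U_i(u),U_i(v)$ changes only those terms whose normalized ranks lie within $O_p(m)$ of $s$ or $t$. They form a fraction $O_p(m)$ of all terms. After the replacement, Lemma A.3 gives a deviation $O_p(n^{-1/2})$. So $D=O_p(m)$ uniformly.

Counting the nonzero terms also gives $|D|\le3s_*$ and $|D|\le3t_*$. The geometric mean of the three bounds is $O_p(m^{1/3})s_*^{1/3}t_*^{1/3}$, and A3 yields (A.1).

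Write $\mathcal A=\mathcal A(V)$, which is nonempty by Theorem 4.1. By (4.2) and (A.1), both $\|A\hat VA'-I\|$ and $\hat\rho(A)$ are $o_p(\delta_n)$ uniformly on $\mathcal A$. So, with probability tending to one, $\mathcal A\subset\mathcal A_n$ and $\inf_{\mathcal W_n}\hat\rho\le\delta_n$. It follows that

$$\sup_{A\in\mathcal A_n}\big(\|AVA'-I\|+\|S_A-I\|\big)=o_p(1).$$

By continuity and compactness, the Hausdorff distance between $\mathcal A_n$ and $\mathcal A$ tends to zero in probability. Also $\hat G-G=O_p(m)$. These bounds hold simultaneously for all orderings of the cases.

The function $G\mapsto\max_{\mathcal A}\operatorname{tr}(AG)$ is finite and convex, so it is differentiable almost everywhere. Each maximizer gives a subgradient, so the maximizer $A^*(G)$ is unique at points of differentiability. Since $G$ has a density, it is almost surely unique.

For $0<\eta\le1$, consider all maximizers of $\operatorname{tr}(AG_1)$ over a compact set within Hausdorff distance $\eta$ of $\mathcal A$, where $\|G_1-G\|\le\eta$. Let $\omega(G,\eta)$ be the supremum of their distances from $A^*(G)$. Any limit of such maximizers as $\eta\to0$ maximizes $\operatorname{tr}(AG)$ over $\mathcal A$. Hence $\omega(G,\eta)\to0$ almost surely, and $E\omega(G,\eta)\to0$ by bounded convergence.

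For each $\eta$, with probability tending to one,

$$\|\hat A-A^*(G)\|\le\omega(G,\eta)\quad\text{for all orderings of the cases}. \tag{A.2}$$

The theorem follows. ∎

### A.3 Asymptotic Distribution of the BTR Estimator

**Proof of Theorem 4.3.** The argument is the weighted empirical process method (Koul, 2002), made uniform in $u$. In the notation of Lemma A.4, let $L_n(u,\Delta)=\sum c_i\varphi(R_i/(n+1))$.

*Step 1: linearity.* We claim that, for every $M_0$,

$$\sup_{u,\ |\Delta|\le M_0}\big|L_n(u,\Delta)-Z_n(u)+\Delta/\tau(u)\big|=o_p(1). \tag{A.3}$$

For $t\in J_n=[\frac1{n+1},\frac n{n+1}]$, let $\hat z$ be the $\lfloor(n+1)t\rfloor$-th smallest $r_i$. By Lemma A.2,

$$\sum c_i1\{R_i\le(n+1)t\}=\sum c_i1\{r_i\le\hat z\}+O(m).$$

By Lemma A.4, $|F_u(\hat z)-t|\le M_1m$ for all $u,\Delta,t$, outside an event whose probability is small when $M_1$ is large.

Take any $z$ with $|F_u(z)-t|\le M_1m$. The events $\{r_i\le z\}$ and $\{U_i(u)\le t\}$ are halfspaces in $\zeta_i=(c_i,\varepsilon_i)$. Their symmetric difference has probability $|F_u(z+c_i'\Delta)-t|\le(M_1+KM_0)m$. Apply Lemma A.3 to the two set differences and to each coordinate of $c_i$. Uniformly in $u,\Delta,t,z$,

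$$\sum c_i1\{r_i\le z\}=\sum c_i1\{U_i(u)\le t\}+\sum c_i\{F_u(z+c_i'\Delta)-t\}+O_p(m^{1/3}).$$

Since $\sum c_i=0$, we may replace $t$ by $F_u(z)$ in the last sum. The mean value theorem, A2 and $\sum c_ic_i'=I$ then show that this sum is $q_u(t)\Delta+O(m^{1/2})$.

For all $s\in(0,1)$ we have $\varphi_n(s)=\alpha_n-\int_{J_n}1\{s\le t\}\varphi'(t)\,dt$, and $\int_{J_n}\varphi'=2\alpha_n$. Put $z=\hat z$ and integrate to get

$$L_n(u,\Delta)=Z_n(u)-\Delta\int_{J_n}q_u\varphi'+O_p(\alpha_nm^{1/3}).$$

Now A4 and Lemma A.1 give (A.3).

*Step 2: weak convergence.* The finite-dimensional limits of $Z_n$ follow from the Lindeberg theorem, because $m\to0$ and $\varphi_n\to\varphi$ in $L^2$.

Let $\pi(\eta,t)$ be the supremum, over $|u-v|\le\eta$, of the probability that exactly one of $U_1(u),U_1(v)$ is at most $t$. Then $\pi(\eta,t)\le2t_*$. Also $\pi(\eta,t)\to0$ as $\eta\to0$, because $u\mapsto1\{U_1(u)\le t\}$ is continuous in $L^1$ on the compact sphere. The integral formula for $\varphi_n$ and Lemma A.3 give

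$$E\sup_{|u-v|\le\eta}|Z_n(u)-Z_n(v)|\le K_4\int_0^1\pi(\eta,t)^{1/3}\varphi'(t)\,dt+K_4\alpha_nm^{1/3}.$$

By A3, A4 and dominated convergence, $Z_n$ is asymptotically equicontinuous. Hence it converges weakly to $Z$, and $\sup_u|Z_n(u)|=O_p(1)$.

*Step 3: convexity.* As a function of $\Delta=Q^{1/2}(b-Bu)$, the dispersion is convex with subgradient $-L_n(u,\Delta)$. Fix $\eta>0$ and put $\Delta_u=\tau(u)Z_n(u)$. By (A.3), uniformly in $u$ and in $|\Delta-\Delta_u|=\eta$,

$$-(\Delta-\Delta_u)'L_n(u,\Delta)=\eta^2/\tau(u)+o_p(1).$$

With probability tending to one, all these quantities are positive. The dispersion then increases strictly along every ray leaving the ball $|\Delta-\Delta_u|\le\eta$, so all its minimizers lie in that ball. ∎

**Proof of Theorem 4.4.** (i) Put $\Lambda_n(A)=(\tau(u_1)Z_n(u_1),\dots,\tau(u_d)Z_n(u_d))(A')^{-1}$, and define $\Lambda(A)$ from $Z$ in the same way. Take a compact neighborhood of $\mathcal A$ consisting of nonsingular matrices. By Theorem 4.3, $Q^{1/2}(\hat B(A)-B)=\Lambda_n(A)+o_p(1)$ uniformly on this neighborhood, and $\Lambda_n$ converges weakly there to the continuous process $\Lambda$. The rows of $\Lambda(A)$ are independent $N(0,\Omega(A))$ vectors.

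Deleting the first $d+1$ terms changes $Z_n$ by at most $(d+1)m\alpha_n\to0$ and makes it independent of $A^*$. By Theorem 4.2, $(\Lambda_n,\hat A)$ therefore converges weakly to $(\Lambda,A^*)$, with the two components independent. So $Q^{1/2}(\hat B-B)$ converges to $\Lambda(A^*)$, jointly with $\hat A$. This is the first limit.

Let $\hat\mu_n$ be the empirical distribution of $\hat A$ over the orderings. The corresponding distribution of $A^*(G)$ converges weakly to $\mu$, by the law of large numbers for U-statistics. By (A.2), $\hat\mu_n$ also converges to $\mu$, in probability. Hence

$$Q^{1/2}(\bar B-B)=\int\Lambda_n\,d\hat\mu_n+o_p(1)\xrightarrow{\mathcal D}\int\Lambda\,d\mu .$$

The limit is Gaussian with iid centered rows. By Jensen's inequality their covariance $\bar\Omega$ is at most $\int\Omega\,d\mu$.

(ii) For LS, $\tilde\Delta=Q^{1/2}(\tilde B-B)=\sum c_i\varepsilon_i'=O_p(1)$. The matrix $\hat V$ is the sample covariance matrix of the errors minus $\tilde\Delta'\tilde\Delta/n$. We may take $\gamma<2$. The Marcinkiewicz–Zygmund law then gives $\hat V-\Sigma=O_p(n^{-\gamma/(2+\gamma)})=o_p(\delta_n)$. The inequalities follow from Theorem 4.1, because $\mu$ is concentrated on $\mathcal A(\Sigma)$. ∎

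**Proof of Corollary 4.1.** By (A.3) and Theorem 4.3, $\hat\tau_j-\tau(\hat u_j)\to0$ in probability. So $\hat\Omega\to\Omega(A^*)$ in probability. By equivariance, the joint law of $\hat\Omega$ and $\hat\Delta=Q^{1/2}(\hat B-B)$ does not depend on $B$.

The matrix $P_n=Q^{-1/2}HQ^{-1/2}$ is an orthogonal projection of rank $q$. With $\Theta_n=P_nQ^{1/2}B_n$,

$$W_n=\operatorname{tr}\{\hat\Omega^{-1}(\Theta_n+P_n\hat\Delta)'(\Theta_n+P_n\hat\Delta)\},\qquad\Theta_n'\Theta_n\to\Gamma .$$

Every subsequence has a further subsequence along which $P_n$ and $\Theta_n$ converge. Along it, the limit given $A^*$ is $\chi^2_{qd}$ with noncentrality $\operatorname{tr}(\Omega(A^*)^{-1}\Gamma)$. Now apply (4.1). ∎

### A.4 Properties of the Robust Start

**Proof of Theorem 4.5.** (i) Assumptions A1–A4 hold. Let $\zeta=\varepsilon_1-\varepsilon_2$, and define $s(u)$ by $E\chi(u'\zeta/s(u))=\frac12$. This function is positive and continuous, so $O(z)=\sup_u|u'z|/s(u)$ is a norm. Put

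$$V_\lambda=\tfrac12E\Big[\frac\lambda{\lambda+O(\zeta)^2}\,\zeta\zeta'\Big].$$

This matrix is finite and positive definite, and its derivative in $\lambda$ is continuous and positive definite. By monotone convergence, $u'V_\lambda u$ increases to $\operatorname{Var}(u'\varepsilon)\le\infty$.

The parabolic density has infinite Fisher information, so no $f_u$ is parabolic. Hence $0.864\,\tau(u)^2<\operatorname{Var}(u'\varepsilon)$ for every $u$. The increasing open sets $\{u:u'V_\lambda u>0.864\,\tau(u)^2\}$ therefore cover the sphere, and by compactness one of them does. So there is a smallest $\lambda_0\ge1$ for which $V=V_{\lambda_0}$ satisfies

$$0.864\,\tau(u)^2\le u'Vu\le\operatorname{Var}(u'\varepsilon)\quad\text{for all }u. \tag{A.4}$$

For $A\in\mathcal A(V)$, this gives $\Omega(A)=A^{-1}T_A^2(A^{-1})'\le V/0.864$, and the asserted inequality follows. It remains to prove (4.2).

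By Theorem 4.3 and Lemma A.4, the empirical distribution function of the $|r_i(u)-r_j(u)|$ is within $O_p(m)$ of the distribution function of $|u'\zeta|$, uniformly in $u$. We draw three consequences.

First, $\chi$ is bounded and monotone in $|z|$, and $\partial E\chi(u'\zeta/s)/\partial s$ is negative and continuous in $(u,s)$. So $\hat s(u)-s(u)=O_p(m)$ uniformly, and $\hat O=O\cdot(1+O_p(m))$.

Second, the criterion (2.3) is $O_p(1)$ at $C=B$, hence also at $C=\tilde B$. The triangle inequality gives $Q^{1/2}(\tilde B-B)=O_p(1)$. Thus $z_{ij}=\varepsilon_i-\varepsilon_j+O_p(m)$ uniformly.

Third, the density of $u'\zeta$ is uniformly Hölder of order $1/2$ and equals $\int f_u^2$ at zero. So, uniformly in $u$,

$$1/\hat\tau(u)-1/\tau(u)=O_p(mh^{-1/3}+h^{1/6})=O_p(h^{1/6}).$$

For $\lambda\in[1,\lambda_0+1]$, the kernel $\lambda zz'/(\lambda+O(z)^2)$ is uniformly bounded and Lipschitz in $z$. The first two consequences and the variance bound for U-statistics give $\hat V_\lambda-V_\lambda=O_p(m)$ along any deterministic sequence of such $\lambda$.

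Let $\eta_n=h^{1/7}$. At $\lambda_0+\eta_n$, the first inequality in (A.4) holds with a margin of order $\eta_n$. If $\lambda_0>1$, it is an equality at $\lambda_0$ for some $u$, so it fails by such a margin at $\lambda_0-\eta_n$. All estimation errors are $o_p(\eta_n)$. Hence $|\hat\lambda-\lambda_0|\le\eta_n$ with probability tending to one. Since $\hat V_\lambda$ is monotone in $\lambda$, we get $\hat V-V=O_p(\eta_n)=o_p(\delta_n)$.

(ii) Take a sample satisfying Lemma A.2. Call a pair of cases clean if neither has been replaced. All bounds below are uniform over the replacements and over unit vectors $u$. By hypothesis, $\hat\beta(u)$ is bounded.

By Lemma A.2 and (4.3), for every $(u,b)$ more than $N/2$ pairs are clean and untied. So $\hat s(u)$ exists. Suppose that $\hat s(u)\to0$ along some sequence. Pass to a subsequence on which the set of replaced cases is fixed and $(u,\hat\beta(u))$ converges. The clean pairs that are untied in the limit then push the average of $\chi$ above $\frac12$, a contradiction. If $\hat s(u)\to\infty$, the clean pairs contribute zero in the limit and the average falls below $\frac12$. So $\hat s$ is bounded away from zero and infinity.

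The criterion (2.3) is therefore finite, convex and coercive, and it is bounded at $C=0$. Hence $\tilde B$ exists and is bounded. The clean $z_{ij}$ are then bounded, and their weights in $\hat V_1$ are bounded away from zero. By Lemma A.2 they span $\mathbb R^d$ whatever the value of $\tilde B$. Compactness gives $\hat V\ge\hat V_1\ge cI$ for some $c>0$.

In the other direction, $|u'z|\le\hat O(z)\hat s(u)$ gives $u'\hat Vu\le n\hat s(u)^2/2$. Since $\|\hat A\hat V\hat A'-I\|\le\frac12$, both $\hat A$ and $\hat A^{-1}$ are bounded. By (2.1), $\hat B$ is bounded for every ordering, and so is $\bar B$. The case $k=0$ shows that the robust start is well defined. ∎

## References

[TR] The source paper, on transformed-retransformed rank (TRR) and generalized rank (TRGR) estimates for the multivariate linear model.

Baringhaus, L. and Grübel, R. (2022). The quarter median. arXiv:2206.11763.

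Bickel, P. J. (1964). On some alternative estimates for shift in the p-variate one sample problem. *Ann. Math. Statist.* 35, 1079–1090.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10, 647–671.

Blagojević, P. V. M. and Karasev, R. (2012). Extensions of theorems of Rattray and Makeev. *Topol. Methods Nonlinear Anal.* 40. arXiv:1011.0869.

Chakraborty, B. and Chaudhuri, P. (1997). On multivariate rank regression. In *L1-Statistical Procedures and Related Topics*, IMS Lecture Notes 31.

Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* 29, 972–994.

Davis, J. B. and McKean, J. W. (1993). Rank-based methods for multivariate linear models. *J. Amer. Statist. Assoc.* 88, 245–251.

Deb, N., Bhattacharya, B. B. and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.

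Ding, Y., Jiang, Y., Li, R. and Xue, L. (2026). Optimal transport rank regression for robust multivariate-response regression. arXiv:2611.26467.

Gastwirth, J. L. and Wolff, S. S. (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests. *Ann. Math. Statist.* 39, 2128–2130.

Hallin, M. and Paindaveine, D. (2002). Optimal tests for multivariate location based on interdirections and pseudo-Mahalanobis ranks. *Ann. Statist.* 30, 1103–1133.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the t-test. *Ann. Math. Statist.* 27, 324–335.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.* 43, 1449–1458.

Jurečková, J. (1969). Asymptotic linearity of a rank statistic in regression parameter. *Ann. Math. Statist.* 40, 1889–1900.

Koul, H. L. (2002). *Weighted Empirical Processes in Dynamic Nonlinear Models*. Springer.

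Koul, H. L., Sievers, G. L. and McKean, J. W. (1987). An estimator of the scale parameter for the rank analysis of linear models under general score functions. *Scand. J. Statist.* 14, 131–141.

Maronna, R. A. and Yohai, V. J. (1993). Bias-robust estimates of regression based on projections. *Ann. Statist.* 21, 965–990.

Nordhausen, K., Oja, H. and Tyler, D. E. (2006). On the efficiency of invariant multivariate sign and rank tests. In *Festschrift for Tarmo Pukkila*, University of Tampere.

Rattray, B. A. (1954). An antipodal-point, orthogonal-point theorem. *Ann. of Math.* 60, 502–512.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15, 234–251.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
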